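# The Price of Consistency for the pAp@k Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The pAp@k metric evaluates a recommender by comparing its top-ranked positives with its top-$k$ negatives. Its known surrogates are consistent under margin conditions, which require that a perfect ranking exist. We ask what a convex surrogate must learn when relevance is uncertain and correlated across items. For precision@k and AUC, one score per item is enough. For pAp@k on $m$ items, we show that consistency requires exactly $\sum_{i=1}^k\big(\binom{m}{2i-1}-1\big)$ outputs. We then determine what one score per item can achieve. A weighted regression always secures more than $4/9$ of the optimal pAp@k, and for large catalogs its exact ratio is the best possible among convex losses that treat items symmetrically. The four existing surrogates secure no positive fraction. Finally, we show that approximate consistency is also expensive: no convex surrogate with $\mathrm{poly}(m,k,1/\epsilon)$ outputs has regret at most $\epsilon$.

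## 1. Introduction

A recommender shows only a few items, and its users differ widely in how many items they find relevant. Budhiraja et al. (2020) proposed pAp@k for this setting. It is the AUC between the top $k$ negatives and the top $\beta$ positives, where $\beta$ is the smaller of $k$ and the number of positives. Hiranandani et al. (2020) argued that it combines the behavior of partial AUC and precision@k (prec@k). They built four surrogates and studied the consistency of each under a margin condition.

Those conditions imply that some ranking makes no error. Usually, however, users with the same features like different items, and the best ranking is the one with the highest *expected* pAp@k. What does a learner need to know in order to find it?

Since pAp@k counts pairs, one might expect marginal or pairwise relevance probabilities to suffice. Table 1 suggests otherwise. Under both rankings, the first three labels are pairwise independent fair bits. AUC and prec@2 cannot tell the rankings apart, while pAp@2 prefers the first because of the *parity* of those three labels.

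**Table 1:** Labels of four equally likely users under two rankings of six items.

| | Ranking $abcdef$ | Ranking $defabc$ |
|---|---|---|
| User 1 | 000111 | 111000 |
| User 2 | 110001 | 001110 |
| User 3 | 101010 | 010101 |
| User 4 | 011100 | 100011 |
| Mean AUC | 1/2 | 1/2 |
| Mean prec@2 | 1/2 | 1/2 |
| Mean pAp@2 | **9/16** | **7/16** |

This paper measures the cost of this effect. Its contributions are:

- We write pAp@k as the area under a clipped walk and compute its convex calibration dimension exactly. For fixed $k$, it is $\Theta(m^{2k-1})$ (Section 4).
- We find the best approximation ratio of a score-based convex surrogate, for every $k$ and every bound on user engagement. With unrestricted engagement it tends to $4/9$ (Section 5).
- We show that regret $\epsilon$ is attainable with $m^{O(\min\{k,1/\epsilon\})}$ outputs and requires $(m/k)^{\Omega(\min\{k,\epsilon^{-2/3}\})}$ outputs. The lower bound covers every convex surrogate and every decoding rule (Section 6).

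Proofs not given in the text appear in the appendix.

## 2. Related Work

The surrogates of Hiranandani et al. (2020) build on those for prec@k (Kar et al., 2015) and partial AUC (Narasimhan & Agarwal, 2017). To our knowledge, the calibration dimension of pAp@k and the approximation ratios of its surrogates have not been studied.

Sorting suitably normalized expected labels is optimal for NDCG (Ravikumar et al., 2011) and for the multilabel rank loss, which is one minus per-user AUC (Dembczyński et al., 2012). Section 5 borrows this normalization idea. Calauzènes et al. (2012) used symmetry to rule out calibrated convex scoring losses for average precision. Calauzènes & Usunier (2020) related such losses to sorting by expected utility. We also use symmetry, to obtain a tight approximation ratio.

Ramaswamy & Agarwal (2016) introduced the convex calibration dimension and showed that it has order $m^2$ for average precision and pairwise disagreement. Nowak-Vila et al. (2019) treat further metrics. Upper bounds come from the least-squares construction of Ramaswamy et al. (2013). Lower bounds come from affine families of distributions that share a surrogate minimizer (see also Finocchiaro et al., 2021), and Lemma 1 is a version of that argument. These lower bounds concern exact calibration, whereas Theorem 3 allows constant regret. Struminsky et al. (2018) analyze guarantees for inconsistent quadratic surrogates.

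Section 6 uses three further known ideas. The function $z\mapsto z_+$ has low-degree approximations, and it correlates with parities (see Goel et al., 2017). Correlation with many orthogonal characters forces large approximate rank (see Klivans & Sherstov, 2010).

## 3. Preliminaries and Background

There are $m\ge4k$ items. A label vector lies in
$$\mathcal Y=\{y\in\{0,1\}^m:1\le|y|\le m-k\},$$
so it has at least one positive and at least $k$ negatives. Let $\beta(y)=\min(|y|,k)$. A ranking $\sigma$ places item $\sigma(t)$ in position $t$.

**Definition 1.** *pAp@k (gain):* Let $F(\sigma,y)$ count the pairs $(i,j)\in[\beta(y)]\times[k]$ for which the $i$-th ranked positive precedes the $j$-th ranked negative. The gain, which is one minus the pAp@k risk, is
$$g(\sigma,y)=\frac{F(\sigma,y)}{k\beta(y)}.$$

If $N_i$ negatives precede the $i$-th positive, then
$$F(\sigma,y)=\sum_{i=1}^{\beta(y)}(k-N_i)_+.\tag{1}$$

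As usual in the study of consistency, the model class is unrestricted. We may therefore condition on a user's features and work with one distribution $p$ on $\mathcal Y$. Write $G(\sigma,p)=\mathbb E_p\,g(\sigma,y)$ and $G^*(p)=\max_\sigma G(\sigma,p)$.

### 3.1. Background: Calibration of convex surrogates

A *convex surrogate of dimension $d$* consists of a convex set $\mathcal C\subseteq\mathbb R^d$, a loss $L:\mathcal C\times\mathcal Y\to[0,\infty)$ that is convex in its first argument, and an arbitrary link $\psi$ from $\mathcal C$ to rankings.

Let $\Psi(p)$ be the set of rankings that minimization can return. That is, $\sigma\in\Psi(p)$ if some sequence $u_n$ satisfies $\psi(u_n)=\sigma$ and $\mathbb E_pL(u_n,y)\to\inf_u\mathbb E_pL(u,y)$. This set is nonempty because there are finitely many rankings.

**Definition 2.** A surrogate is *$\epsilon$-calibrated* if $G(\sigma,p)\ge G^*(p)-\epsilon$ for all $p$ and all $\sigma\in\Psi(p)$. It has *ratio $\rho$* if instead $G(\sigma,p)\ge\rho\,G^*(p)$. Let $d(\epsilon)$ be the least dimension of an $\epsilon$-calibrated convex surrogate.

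Thus $d(0)$ is the convex calibration dimension.

**Definition 3.** A surrogate is *score-based* if $\mathcal C=(\mathbb R^c)^m$ for some $c\geq1$, and $L(\pi u,\pi y)=L(u,y)$ for every permutation $\pi$ of the items.

The usual pointwise, pairwise and listwise losses are score-based with $c=1$. All our lower bounds start from the following lemma.

**Lemma 1.** *Fix a convex surrogate of dimension $d$, a distribution $p$, and $\sigma_0\in\Psi(p)$. There is a map $V:\operatorname{supp}p\to\mathbb R^d$ with $\mathbb E_pV=0$ such that $\sigma_0\in\Psi(q)$ for every distribution $q$ on $\operatorname{supp}p$ with $\mathbb E_qV=0$. If the surrogate is score-based and $p$ is permutation invariant, we can also require $V(\pi y)=\pi V(y)$.*

## 4. The Bayes-Optimal Ranking for pAp@k

### 4.1. pAp@k as a Clipped Walk

Let $S_t$ be the number of positives in the first $t$ positions. Put $x=2y-\mathbf 1$, and let $\operatorname{clip}(z,a)=\max(-a,\min(z,a))$.

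**Proposition 1.** *For every ranking and label vector,*
$$F(\sigma,y)=\sum_{t=1}^{2k-1}\big(\min(S_t,k)-(t-k)_+\big)_+\tag{2}$$
$$\phantom{F(\sigma,y)}=\frac{k^2}2+\frac12\sum_{t=1}^{2k-1}\operatorname{clip}\big(x_{\sigma(1)}+\dots+x_{\sigma(t)},\,2k-t\big).\tag{3}$$

*Proof.* For $i,j\in[k]$, the $i$-th positive exists and precedes the $j$-th negative exactly when $S_{i+j-1}\ge i$. Grouping the pairs by $t=i+j-1$ gives (2). The $t$-th summand of (2) equals $\frac12\min(t,2k-t)+\frac12\operatorname{clip}(2S_t-t,2k-t)$, which gives (3). ∎

So the metric reads $2k-1$ positions. The first $k$ terms of (3) are linear in the labels, and the last is a majority vote. For example, $F=2y_{\sigma(1)}+y_{\sigma(2)}+\operatorname{Maj}(y_{\sigma(1)},y_{\sigma(2)},y_{\sigma(3)})$ when $k=2$.

### 4.2. The Calibration Dimension

Every clipped sum is an odd function of $x$. The optimal ranking is therefore determined by the moments $\mathbb E_p\big[\prod_{i\in A}x_i/\beta(y)\big]$ with $|A|=1,3,\dots,2k-1$. The next theorem shows that only one degree of freedom in each order can be discarded.

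**Theorem 1.** *The convex calibration dimension of* pAp@k *is*
$$d(0)=\sum_{i=1}^{k}\left(\binom m{2i-1}-1\right).$$

For $m=100$ and $k=5$ this exceeds $10^{12}$, while 100 outputs suffice for prec@5 and for AUC.

## 5. Score-Based Surrogates for pAp@k

In practice one learns a score for each item and sorts. We now determine how much this loses.

### 5.1. The Weighted Regression Surrogate

Consider the loss
$$L^{\rm reg}(u,y)=\|u-y/\beta(y)\|_2^2,\qquad u\in\mathbb R^m,$$
with the link that sorts $u$ in decreasing order. Its minimizer is $\eta=\mathbb E_p[y/\beta(y)]$, and its excess risk at $u$ is $\|u-\eta\|_2^2$.

To track the effect of engagement, fix $1\le h\le k$ and let $\mathcal P_h$ be the set of distributions under which $\beta(y)\le h$ almost surely. In particular, $\mathcal P_k$ contains all distributions. Define
$$\rho_{k,h}=\frac{4k(k+1)}{(2k+h)^2-(h\bmod2)}.$$

**Theorem 2.** *(a) For every $p\in\mathcal P_h$, every $u\in\mathbb R^m$, and every ranking $\sigma$ that sorts $u$,*
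$$G(\sigma,p)\ge\rho_{k,h}\,G^*(p)-2\sqrt k\,\|u-\eta\|_2.$$
*Hence $L^{\rm reg}$ has ratio $\rho_{k,h}$ on $\mathcal P_h$.*

*(b) If $m\ge2k^2+k$, no score-based convex surrogate has a larger ratio on $\mathcal P_h$, whatever its link.*

For unrestricted users, the optimal ratios at $k=1,2,3,4$ are $1,\frac23,\frac35,\frac59$. They always exceed $4/9$ and converge to it. For large $k$, we have $\rho_{k,h}\approx(1+h/2k)^{-2}$. Scoring is thus nearly optimal for users with few positives, and its guarantee falls as their number approaches $k$.

### 5.2. Comparing the Surrogates

The surrogates of Hiranandani et al. (2020) were designed for margin conditions. Without those conditions they give no guarantee of this kind.

**Proposition 2.** *For every link, the ramp, average, max and tight-struct surrogates have no positive ratio, even on $\mathcal P_1$.*

*Proof.* When item $i$ is the only positive, all four equal $\frac1k\sum_{j=1}^k(1-u_i+t_j)_+$, where $t_1,\dots,t_k$ are the largest scores of the other items.

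Choose a set $A$ of $k+1$ items outside the first $k$ positions of $\psi(0)$, and let the positive be uniform on $A$. The loss at $i\in A$ is at least $1-u_i+\frac1k\sum_{j\in A\setminus\{i\}}u_j$, whose average over $i$ is $1$. So $u=0$ is a minimizer. Its ranking has gain $0$, while $G^*=1/2$. ∎

On the same class, $L^{\rm reg}$ is exactly calibrated because $\rho_{k,1}=1$. Yang & Koyejo (2020) showed related failures of hinge losses in top-$k$ classification.

## 6. Approximate Calibration

Theorem 1 leaves open the possibility that high-order moments only settle near-ties. The next result rules this out, with no assumption of symmetry.

**Theorem 3.** *There are absolute constants $C,c_0>0$ such that the following hold.*

*(a) For every $\epsilon>0$, we have $d(\epsilon)\le m^{\min\{2k-1,\lceil C/\epsilon\rceil\}}$.*

*(b) Let $m\ge5k$, and let $s$ be even with $4\le s\le k/6$. If $\epsilon\le c_0s^{-3/2}$, then*
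$$d(\epsilon)+1\ \ge\ c_0\,s^{-9/4}\,(m/k)^{s/2}.$$

For $m\ge k^2$, with $k$ and $1/\epsilon$ larger than an absolute constant, this gives
$$m^{\Omega(\min\{k,\epsilon^{-2/3}\})}\le d(\epsilon)\le m^{O(\min\{k,\epsilon^{-1}\})}.$$
In particular, $d(\epsilon)=m^{\Theta(k)}$ already at $\epsilon=k^{-3/2}$. Also, for any fixed polynomial bound on the number of outputs, the worst-case regret stays bounded away from zero as $k$ and $m\geq k^2$ grow.

The proof of (b) builds a population with many Bayes-optimal rankings, whose gains correlate with different parities of the labels. A surrogate must account for all these parities at once.

## 7. Conclusion

Although pAp@k is defined by pairwise comparisons, its optimal ranking depends on label interactions of every odd order up to $2k-1$. We computed the exact dimension needed for consistency and the exact ratio available to score-based surrogates, which a simple regression attains.

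Three questions remain open. We have not closed the gap between the exponents $\epsilon^{-2/3}$ and $\epsilon^{-1}$ in Theorem 3. We do not know whether an asymmetric surrogate with $O(m)$ outputs can beat $4/9$. Finally, the links in Theorems 1 and 3(a) search over rankings, and we make no claim about their efficiency.

## Appendix A. Proof of Lemma 1

We use Theorem 16.4 of Rockafellar (1970). If the domains of finitely many proper convex functions have a common relative interior point, then the conjugate of their sum is the infimal convolution of their conjugates, and that infimum is attained.

Apply this at $0$ to the functions $p(y)L(\cdot,y)$, for $y\in\operatorname{supp}p$. It gives affine minorants
$$\ell_y(u)=c_y+\langle V(y),u\rangle\le L(u,y)$$
with $\mathbb E_pV=0$ and $\mathbb E_pc_y=\inf_u\mathbb E_pL(u,y)$.

Let $u_n$ be a minimizing sequence for $p$ with $\psi(u_n)=\sigma_0$. The slacks $e_y(u)=L(u,y)-\ell_y(u)$ are nonnegative, and $\mathbb E_pe_y(u_n)\to0$. Hence $e_y(u_n)\to0$ for each $y\in\operatorname{supp}p$. If $\mathbb E_qV=0$, then $\mathbb E_qL(u,y)=\mathbb E_qc_y+\mathbb E_qe_y(u)$, so $u_n$ is also a minimizing sequence for $q$.

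In the symmetric case, replace $\ell_y(u)$ by the average of $\ell_{\pi y}(\pi u)$ over all $\pi$. The properties above are preserved, and $V$ becomes equivariant. ∎

## Appendix B. Proof of Theorem 1

Let $D$ be the dimension of the span of the functions $g(\sigma,\cdot)-g(\sigma',\cdot)$ on $\mathcal Y$.

**Step 1: $d(0)=D$.** Let $\varphi:\mathcal Y\to\mathbb R^D$ list a basis of the span. Fix $\sigma_1$ and write $g(\sigma,y)-g(\sigma_1,y)=\langle w_\sigma,\varphi(y)\rangle$. Minimizing sequences of the loss $\|u-\varphi(y)\|^2$ converge to $\mathbb E_p\varphi$. This loss is therefore calibrated with the link $\arg\max_\sigma\langle w_\sigma,u\rangle$.

Conversely, apply Lemma 1 to a calibrated surrogate of dimension $d$, with $p$ uniform on $\mathcal Y$. All rankings tie at $p$. Let $z\in\mathbb R^{\mathcal Y}$ satisfy $\sum_yz_yV(y)=0$. For small $\delta$, the ranking $\sigma_0$ is optimal for both normalized vectors $p\pm\delta z$. This forces
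$$\sum_yz_y\big(g(\sigma,y)-g(\sigma_0,y)\big)=0\qquad\text{for all }\sigma.$$
So every difference of gains lies in the span of the $d$ coordinates of $V$, and $d\ge D$.

**Step 2: the span on the full cube.** Extend $F$ to $\{0,1\}^m$ by (2), and let $\mathcal D$ be the span of the differences $F(\sigma,\cdot)-F(\sigma',\cdot)$. Let $H_r$ be the space of homogeneous multilinear polynomials of degree $r$ in $x$. Let $H_r^0$ be the hyperplane of $H_r$ on which the coefficients sum to zero. We claim that
$$\mathcal D=H_1^0\oplus H_3^0\oplus\dots\oplus H_{2k-1}^0.\tag{4}$$

By (3), $F-k^2/2$ is odd and has degree at most $2k-1$. Permuting variables preserves the sum of the coefficients in each degree. This proves the inclusion $\subseteq$.

For the converse, put $\phi_t(A)=\operatorname{clip}(\sum_{i\in A}x_i,2k-t)$ for $|A|=t$. Swapping positions $t$ and $t+1$ changes only the $t$-th term of (3). So $\phi_t(A)-\phi_t(A')\in\mathcal D$ when $A$ and $A'$ differ in one element, and hence for all $t$-sets $A,A'$.

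For $|B|=2k-1$, let $\Phi_t(B)$ be the average of $\phi_t(A)$ over the $t$-subsets of $B$. Then $\Phi_t(B)-\Phi_t(B')\in\mathcal D$. Each of $\Phi_k(B),\dots,\Phi_{2k-1}(B)$ is a symmetric odd function of $(x_i)_{i\in B}$. Such functions form a space of dimension $k$, with the elementary symmetric polynomials $e_1(B),e_3(B),\dots,e_{2k-1}(B)$ as a basis.

View $\Phi_t(B)$ as a function of the number $j$ of positives in $B$. By (2), it is constant for $0\le j\le t-k$ and strictly larger at $j=t-k+1$. This triangular structure makes the $k$ functions linearly independent, so they also form a basis. Therefore $e_r(B)-e_r(B')\in\mathcal D$ for every odd $r\le2k-1$.

The inclusion matrix of $r$-subsets against $n$-subsets of $[m]$ has rank $\binom mr$ whenever $r\le n\le m-r$ (Gottlieb, 1966). Taking $n=2k-1$ shows that the $e_r(B)$ span $H_r$. Their differences lie in $H_r^0$ and span a subspace of codimension at most one in $H_r$, so they span $H_r^0$. This proves (4).

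**Step 3: restriction to $\mathcal Y$.** Suppose a multilinear polynomial of degree at most $2k-1$ vanishes on $\mathcal Y$. Then it vanishes at all vectors of weight $1,\dots,2k$. Its alternating sum over the vectors supported in a fixed $2k$-set is zero, so it also vanishes at $0$. By Möbius inversion it is the zero polynomial.

Restriction to $\mathcal Y$ is thus injective on $\mathcal D$, and so is division by $k\beta(y)$. Hence $D=\dim\mathcal D$, and (4) gives the formula. ∎

## Appendix C. Proof of Theorem 2

Put $T=k+\lfloor h/2\rfloor$ and
$$a_t=(k+1-t)_+,\qquad\bar a_t=\Big(k+\frac{h+1}2-t\Big)_+.$$
Then $\bar a_t>0$ exactly for $t\le T$. Also $\sum_ta_t=k(k+1)/2$ and $\sum_t\bar a_t=\big((2k+h)^2-(h\bmod2)\big)/8$. The ratio of these sums is $\rho:=\rho_{k,h}$.

We first show that, whenever $\beta(y)\le h$,
$$\sum_ta_ty_{\sigma(t)}\ \le\ F(\sigma,y)\ \le\ \sum_t\bar a_ty_{\sigma(t)}.\tag{5}$$

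The left side is the sum of the first $k$ terms of (2). It equals $F$ if the first $2k-1$ positions contain at most one positive.

For the right side, let $t_i$ be the position of the $i$-th positive, so that $N_i=t_i-i$. The nonzero terms of (1) are those with $i\le j$, for some $j\le h$. Hence
$$F=\sum_{i\le j}(k+i-t_i)=\sum_{i\le j}\Big(k+\frac{j+1}2-t_i\Big)\le\sum_t\bar a_ty_{\sigma(t)}.$$
Equality holds if $|y|=h$ and all positives lie in the first $T$ positions, because then $N_i\le T-h<k$ and so $j=h$.

**Part (a).** Let $\eta_{(t)}$ be the $t$-th largest entry of $\eta$. Divide (5) by $\beta(y)$ and take expectations. This gives
$$kG^*(p)\le\sum_t\bar a_t\eta_{(t)},\qquad kG(\sigma,p)\ge\sum_ta_t\eta_{\sigma(t)}.$$

The quotient $a_t/\bar a_t$ is nonincreasing on $[T]$. So the sequence $a_t-\rho\bar a_t$, which sums to zero, changes sign at most once, from positive to negative. It follows that $\sum_ta_t\eta_{(t)}\ge\rho\sum_t\bar a_t\eta_{(t)}$.

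Finally, $\sigma$ maximizes $\sum_ta_tu_{\sigma(t)}$. Two applications of Cauchy–Schwarz give
$$\sum_ta_t\eta_{\sigma(t)}\ge\sum_ta_t\eta_{(t)}-2\|a\|_2\|u-\eta\|_2.$$
Since $\|a\|_2\le k^{3/2}$, the claim follows.

**Part (b).** Apply Lemma 1 with $p$ uniform on $\{y:|y|=h\}$. By equivariance, the $i$-th block of $V(y)$ depends only on $y_i$. Hence $\sigma_0\in\Psi(q)$ for every distribution $q$ on this set whose marginals all equal $h/m$.

Let $W$ be the first $2k-1$ items of $\sigma_0$, let $A$ be $T$ other items, and let $R$ be the rest. The bound on $m$ gives $|R|\ge k$ and $T+(2k-1)h\le m$. Under $q$, draw the set of positives as follows:

- With probability $T/m$, take a uniform $h$-subset of $A$.
- With probability $(2k-1)h/m$, take a uniform item of $W$ and a uniform $(h-1)$-subset of $R$.
- Otherwise, take a uniform $h$-subset of $R$.

Items in $A\cup W$ have marginal $h/m$. So do items in $R$, because their marginals are equal and all marginals sum to $h$.

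On the support of $q$, the left inequality of (5) is tight for $\sigma_0$. The right inequality is tight for any ranking that starts with $A$, where both sides vanish if the positives miss $A$, since $T\geq k$. Thus $G(\sigma_0,q)\le\rho\,G^*(q)$, and $G^*(q)>0$. ∎

## Appendix D. Proof of Theorem 3

### D.1. The Upper Bound

The bound $m^{2k-1}$ follows from Theorem 1. For the other bound, we approximate $F$ with error proportional to $\beta(y)$.

The $t$-th term of (2) is $(S_t-(t-k)_+)_+-(S_t-k)_+$. Its first part counts the indices $i\le S_t$ with $i>t-k$. A positive in position $\tau$ has index $S_\tau$, so it is counted when $\tau\le t<\min(S_\tau,k)+k$. Therefore
$$F=\sum_{\tau=1}^{2k-1}y_{\sigma(\tau)}\big(\min(S_\tau,k)+k-\tau\big)_+-\sum_{t=1}^{2k-1}S_t\,\omega(S_t),$$
where $\omega(S)=1-k/\max(S,k)$ is $(1/k)$-Lipschitz.

By Jackson's theorem, a $\lambda$-Lipschitz function on $[0,2k]$ is uniformly within $C_1\lambda k/r$ of a polynomial of degree at most $r-1$, for an absolute constant $C_1$. Apply this to $\omega$ and to each 1-Lipschitz function $S\mapsto(\min(S,k)+k-\tau)_+$. We obtain a polynomial in $y$ of degree at most $r$, with no constant term, that differs from $F$ by at most
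$$3C_1kS_{2k-1}/r\le6C_1k\beta(y)/r.$$

So each $g(\sigma,\cdot)$ is uniformly within $6C_1/r$ of a linear combination of the functions $\prod_{i\in A}y_i/\beta(y)$ with $1\le|A|\le r$. There are at most $m^r$ of them. Use least squares on these functions, with the link that maximizes the approximate gain. The resulting surrogate is $(12C_1/r)$-calibrated. ∎

### D.2. A Population with Many Optimal Rankings

Let $b=\lfloor k/(6s)\rfloor$ and $\ell=sb$. Then $b\ge k/(12s)$, the number $\ell$ is even, and $\ell\le k/6$. Partition the items into four groups:

- an ordered set $Z$ of $k$ items;
- a pool $P$ of $n=\lfloor(m-3k)/b\rfloor$ clusters, each of $b$ items;
- an ordered set $Q$ of $2\ell$ items;
- the set $E$ of remaining items, of which there are at least $k$.

Since $m\ge5k$, we have $n\ge(m-3k)/(2b)\ge sm/k$.

Write $Z_j$ and $Q_j$ for initial segments of length $j$. Let $\xi$ be uniform on $\{0,1\}^n$, and let $P_\xi$ be the union of the clusters $i$ with $\xi_i=1$. The distribution $p$ mixes four types of user.

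| Type | Probability | Positives |
|---|---|---|
| 1 | 8/15 | $Z$ |
| 2 | 4/15 | $Z_{k-\ell}\cup P$ |
| 3 | 2/15 | $Z_{k-2\ell}\cup Q$ |
| 4 | 1/15 | $Z_{\ell/2}\cup P_\xi\cup Q_\ell\cup E$ |

Every user has at least $k$ positives and at least $k$ negatives, so $g=F/k^2$.

For each set $A$ of $s$ clusters, fix a ranking $\sigma_A$ that lists $Z$, then the clusters of $A$ one after another, then $Q$, then everything else.

**Lemma 2.** *Every $\sigma_A$ is optimal for $p$. Moreover, let $g_A(\xi)$ be its gain on type 4, and let $\chi_A(\xi)=(-1)^{\sum_{i\in A}\xi_i}$. Then $|\mathbb E_\xi\,g_A\chi_A|\ge10^{-3}s^{-3/2}$.*

*Proof.* **Normal form.** By (1), moving one item up past $j$ others lowers $F$ by at most $\min(j,k)$, for any user. We transform an arbitrary ranking in three steps. Each step moves some items up, one at a time, in their current order. If they pass $j_1,j_2,\dots$ other items, put $J=\sum_i\min(j_i,k)$. No user loses more than $J$ in that step.

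1. Move $Z$ to the top. Type 1 gains $J$, and $8\ge4+2+1$. Then put $Z$ in its own order. This hurts nobody, since every user's positives in $Z$ form an initial segment.
2. Move the first $\ell$ pool items directly below $Z$. Type 1 is unaffected. Type 2 gains $\sum_i\min(j_i,k-\ell)\ge5J/6$, and $4\cdot\frac56\ge2+1$.
3. Move $Q$ directly below those items. Types 1 and 2 are unaffected, since their top $k$ positives lie above $Q$. Type 3 gains $\sum_i\min(j_i,k-3\ell)\ge J/2$, and $2\cdot\frac12\ge1$. Then put $Q$ in its own order, which again hurts nobody.

No step lowers the expected gain. So some optimal ranking begins with $Z$, then $\ell$ pool items, then $Q$. Each of types 1–3 has the same gain on all such rankings.

**Choice of pool items.** For type 4, let $X_j$ count the positives among the first $j$ pool items, and let $\Delta=X_\ell-\ell/2$. The first $k+3\ell$ positions contain at most $k$ positives and at least $k$ negatives. Hence (2) becomes
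$$F=\text{const}+\sum_{j=1}^{\ell}\Big(X_j+\frac\ell2-j\Big)_++\ell\,\Delta_++\sum_{j=1}^\ell(\Delta-j)_+.\tag{6}$$

Each term is a convex function of a single $X_j$. Write $X_j=\sum_iw_i\xi_i$, where $0\le w_i\le b$ and $\sum_iw_i=j$. The expectation of a convex function of $X_j$ is convex and symmetric in $w$. It is therefore maximized at the vertices of this polytope, which are the permutations of $(b,\dots,b,j\bmod b,0,\dots,0)$. Each $\sigma_A$ attains such a vertex for all $j$ simultaneously, so it is optimal.

**Correlation with parity.** Under $\sigma_A$, we have $\Delta=b(K-s/2)$, where $K=\sum_{i\in A}\xi_i$. Put $\chi=(-1)^{K-s/2+1}=\pm\chi_A$. Summing by parts twice gives
$$\kappa:=\mathbb E\big[\chi\,(K-s/2)_+\big]=2^{-s}\binom{s-2}{s/2-1}\ge\frac1{6\sqrt s}.$$

The last sum in (6) equals $(\Delta_+^2-\Delta_+)/2$. Complementing $\xi$ preserves $\chi$ and negates $\Delta$. Therefore $\mathbb E\chi\Delta_+^2=\frac12\mathbb E\chi\Delta^2$, which is zero because $s>2$. The last two parts of (6) thus contribute $(\ell-\frac12)b\kappa$ to $\mathbb E\chi F$.

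In the first sum, terms with $j\le\ell-b$ omit a cluster of $A$ and contribute zero. Now let $j=\ell-i$ with $0\le i\le b$, and let $\xi_*$ be the bit of the last cluster. Since $\Delta$ is a multiple of $b$, the term equals
$$\big(\Delta+i(1-\xi_*)\big)_+=\Delta_++i(1-\xi_*)\mathbb 1[\Delta\ge0].$$
Its contribution is affine in $i$. It equals $b\kappa$ at $i=0$ and zero at $i=b$, so it is $(b-i)\kappa\ge0$.

Altogether, $\mathbb E\chi F\ge\ell b\kappa=sb^2\kappa\ge k^2s^{-3/2}/864$. ∎

### D.3. From Parities to Dimension

The approximants that arise below can be unbounded, so we need a dimension bound in $L_1$.

**Lemma 3.** *Let $\chi_1,\dots,\chi_M$ be distinct characters of the uniform cube, and let $0<\alpha\le1$. Suppose that $|g_i|\le1$ and $|\mathbb Eg_i\chi_i|\ge\alpha$ for each $i$. If a function space $U$ of dimension $N$ contains functions $f_i$ with $\mathbb E|f_i-g_i|\le\alpha/4$, then $N\ge\alpha^{3/2}\sqrt M/8$.*

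*Proof.* By Auerbach's lemma, $U$ has a basis $v_1,\dots,v_N$ of $L_1$ norm one in which every coefficient of any $f\in U$ is at most $\|f\|_1$ in absolute value. Put $H=\sum_j|v_j|$. Then $\mathbb EH=N$, and $|f|\le\|f\|_1H$ pointwise for all $f\in U$.

Let $\Omega=\{H\le4N/\alpha\}$. Its complement has probability at most $\alpha/4$, so $|\mathbb Ef_i\mathbb 1_\Omega\chi_i|\ge\alpha/2$. Since $\|f_i\|_1\le2$, we also have $\|f_i\mathbb 1_\Omega\|_2^2\le16N/\alpha$.

Let $\Pi$ be the orthogonal projection onto $\{f\mathbb 1_\Omega:f\in U\}$. Cauchy–Schwarz gives $\|\Pi\chi_i\|_2^2\ge\alpha^3/(64N)$. The characters are orthonormal, so $\sum_i\|\Pi\chi_i\|_2^2\le\operatorname{tr}\Pi\le N$. The bound follows. ∎

### D.4. The Lower Bound

Take $c_0=10^{-6}$ and an $\epsilon$-calibrated surrogate of dimension $d$. Apply Lemma 1 to the distribution $p$ of Appendix D.2. Every distribution $q$ on $\operatorname{supp}p$ with $\mathbb E_qV=0$ satisfies $G(\sigma_A,q)-G(\sigma_0,q)\le\epsilon$. By linear programming duality, there is a vector $\lambda_A\in\mathbb R^d$ such that
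$$f_A(y):=\epsilon+g(\sigma_0,y)+\langle\lambda_A,V(y)\rangle\ \ge\ g(\sigma_A,y)\qquad\text{on }\operatorname{supp}p.$$

The functions $f_A$ lie in a common space of dimension at most $d+1$. Since $\sigma_A$ is optimal for $p$, the nonnegative function $f_A-g(\sigma_A,\cdot)$ has mean at most $\epsilon$ under $p$. Its mean on type 4 is therefore at most $15\epsilon$.

Put $\alpha=10^{-3}s^{-3/2}$, so that $15\epsilon\le\alpha/4$. Apply Lemma 3 on type 4, with $M=\binom ns\ge(m/k)^s$. This gives
$$d+1\ \ge\ \frac{\alpha^{3/2}}8\,(m/k)^{s/2}\ \ge\ c_0\,s^{-9/4}\,(m/k)^{s/2}.\qquad\blacksquare$$
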